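\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{Timing a meta-order in the Minority Game:\\
negative impact and price manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The agents of the grand-canonical Minority Game react to a public signal, but meta-orders have been modelled as blind to it. We ask what a trader gains by reading it. For a generic finite market in its stationary state, we prove that the permanent impact is linear in the order up to a bounded error, with a slope that depends on the signal. In the predictable phase, as the number $P$ of signals grows, the slopes become Gaussian with mean $1/(1+\chi)$ and standard deviation $\sqrt\chi/(1+\chi)$, where $\chi$ is the susceptibility. On a positive fraction of the signals, buying therefore lowers the price. We then solve the optimal execution problem to leading order, for costs measured in log-price, child orders of size at most $h\ll\sqrt P$, a horizon $T\gg P^2/h^2$ and a market of age $O(T)$. A trader who knows the slopes gains about $0.116\,\frac{\sqrt\chi}{1+\chi}\,h^2T^2/P$ from the best round trip. No gain of this order is available to a blind trader, or to anyone in the unpredictable phase.
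\end{abstract}

\noindent\textbf{Keywords:} Minority Game; Market Impact; Optimal Execution; Price Manipulation.

\section{Introduction}

A trader who splits a large order must decide when to send each piece. A model of market impact turns this decision into an optimization problem, and the problem in turn tests the model. If a sequence of trades with zero net volume earns money through its own impact, the model admits \emph{price manipulation} \citep{HS,Gatheral}.

Most of what is known about this test concerns models in which the impact law is postulated. \citet{HS} showed that a time-independent permanent impact must be linear to pass it. They also showed that linearity is not enough when liquidity varies in time, a point developed for order books by \citet{Fruth} and \citet{Alfonsi}. \citet{Farmer} argued from data that impact is best viewed as permanent but variable. One would like to know how much variability a population of adaptive traders generates by itself, and whether it can be exploited.

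The Minority Game (MG) \citep{CZ,CMZ,Coolen} is a model in which impact is an outcome of adaptation. \citet{BMBM} added to it a trader who buys at a constant rate. Using the replica method and linear response, they found that a volume $Q$ has average permanent impact $Q/(P(1+\chi))$. Here $P$ is the number of values of the public signal and $\chi$ is the susceptibility of the agents. \citet{PC} computed the response of a spherical MG to constant and oscillating external bids of finite size. In both works the added trader is the only participant who ignores the public signal. Better informed players have been studied too \citep{CMZ00}, but with attention to their one-step payoff rather than to the cost of building a position. To our knowledge, neither optimal execution nor manipulation has been analysed in the MG.

Here we let the added trader see the signal. We work with the discrete, stochastic dynamics of the game, and we assume neither replica symmetry nor linear response. We obtain three results. \emph{i)} In the stationary state of a generic finite market, the permanent impact is linear up to a bounded error, whatever the size of the order. Its slope depends on the signal and is given by an orthogonal projection. \emph{ii)} In a large predictable market the slopes are Gaussian. The formula of \citet{BMBM} gives their mean, and their standard deviation is $\sqrt\chi$ times that mean. \emph{iii)} For slow orders over long horizons, the least execution cost has a closed form, and an explicit threshold rule attains it. In this regime the whole predictable phase admits manipulation, although its average impact law is linear and does not depend on time.

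Section~\ref{sec:model} sets up the game and the timed orders. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Grand-canonical Minority Game}\label{sec:model}

\subsection{Model definition}

We use the model of \citet{BMBM}. The signals $\mu(t)$ are independent and uniform on $\{1,\dots,P\}$. There are $N$ speculators, whose strategies $a_i\in\{\pm1\}^P$ are the columns of a matrix $a$ of independent fair signs. There are also $N_p$ producers, whose total demand on signal $\mu$ is $b^\mu$. The $b^\mu$ are independent of each other and of $a$. They are either sums of $N_p$ fair signs, as in the definition of the game, or centred Gaussians of variance $N_p$, as in its replica analysis. Both choices are allowed unless we specify \emph{Gaussian producers}. We call the pair $(a,b)$ a \emph{market}.

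The game starts at time $-t_0\le0$ with all scores $U_i$ equal to zero. Speculator $i$ is active ($\phi_i=1$) if $U_i\ge0$, and inactive ($\phi_i=0$) otherwise. With an external order $h_t$, the excess demand, the scores and the price obey
\begin{equation}\label{eq:model}
\begin{gathered}
A(t)=g^{\mu(t)}(t)+h_t,\qquad g(t)=b+a\phi(t),\\
U_i(t+1)=U_i(t)-a_i^{\mu(t)}A(t),\qquad
\log p(t+1)=\log p(t)+A(t)/P .
\end{gathered}
\end{equation}
Brackets $\av{\cdot}$ average over the signals in a fixed market, and an overbar averages over markets. We write $|\cdot|$ for the Euclidean norm and $\one=(1,\dots,1)\in\mathbb R^P$.

\subsection{Phase transition}

Let $A_*$ be the point of least norm in the polytope $\mathcal Z=b+a[0,1]^N$. The predictability is $H=|A_*|^2/P$. Write $A_*=b+am$ with $m\in[0,1]^N$, taking the $m$ of least norm if there are several, and set
\[
v_i=a_i\cdot A_*,\qquad F=\{i:v_i=0\}.
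\]
Minimality gives $m_i=0$ if $v_i>0$ and $m_i=1$ if $v_i<0$. These agents are called frozen, and those in $F$ are called fickle. We say that a market is \emph{regular} if some representation $A_*=b+am'$, $m'\in[0,1]^N$, has $0<m'_i<1$ for all $i\in F$. For every $a$, this holds for all $b$ outside finitely many hyperplanes (Appendix~\ref{ap:perm}). With Gaussian producers it therefore holds almost surely.

A large market is the limit $P\to\infty$ with $N/P\to n_s>0$ and $N_p/P\to n_p>0$. Let $\xi$ be a standard Gaussian variable and let $[x]_0^1$ be the point of $[0,1]$ nearest to $x$. Define $\zeta>0$ and $k$ by
\begin{equation}\label{eq:saddle}
\zeta^2\Big(n_p+n_s\,\E\big([\xi/\zeta]_0^1\big)^2\Big)=1,\qquad
k=n_s\Pr(0<\xi<\zeta).
\end{equation}
The left side of the first equation increases from $0$ to $\infty$ with $\zeta$, so the solution is unique. These are the saddle-point equations of \citet{BMBM}. The \emph{predictable phase} is $k<1$, and there we set
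\[
\chi=\frac{k}{1-k},\qquad q=1-k=\frac1{1+\chi}.
\]
The \emph{unpredictable phase} is $k>1$. For $n_p=1$ the transition lies at $n_s\approx4.15$.

\subsection{Timed meta-orders}

A \emph{schedule} with horizon $T$ and cap $h$ is a sequence $h_0,\dots,h_{T-1}\in[-h,h]$, with $h_t=0$ at all other times. Each $h_t$ may depend on the market and on the signals up to and including $\mu(t)$. The schedule is \emph{blind} if no $h_t$ depends on the current signal $\mu(t)$. A blind trader may still know all strategies, scores and past prices.

We run the game with and without the order on the same signals, and mark the two copies by subscripts $h$ and $0$. The impact and the execution cost are
\begin{equation}
\Delta(t)=\log p_h(t)-\log p_0(t),\qquad
\mathcal C=\sum_{t=0}^{T-1}\av{h_t\,\Delta(t+1)} .
\end{equation}
As in \citet{BMBM}, costs are measured in log-price and relative to the unperturbed market. A negative cost is thus a gain from the trader's own impact, and owes nothing to trends that were already there. A \emph{round trip} is a schedule with $\sum_th_t=0$ for every sequence of signals.

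\section{Results}\label{sec:results}

Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the subspace orthogonal to all fickle strategies, and put
\begin{equation}
\lambda=\Pi\one .
\end{equation}
We call $\lambda^\mu$ the \emph{slope} of signal $\mu$. The first result explains the name. Its outer limit places the order in the stationary state.

\begin{theorem}\label{th:perm}
For every regular market there is a constant $C$ such that, for all $h$ and $T$ and any choice of a schedule for each $t_0$,
\[
\limsup_{t_0\to\infty}\ \limsup_{t\to\infty}\
\Big|P\av{\Delta(t)}-\sum_{s=0}^{T-1}\av{\lambda^{\mu(s)}h_s}\Big|\le C .
\]
\end{theorem}

A volume $Q$ bought on signal $\mu$ thus has permanent impact $\lambda^\mu Q/P$, with an error that stays bounded however large and fast the order is. The mechanism is that the fickle agents trade until their scores are back near zero. In doing so they cancel the part of the order that lies in the span of their strategies, and leave the rest. Since they trade on all signals, their reaction can outweigh the order itself. The next result says how often it does.

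\begin{theorem}\label{th:law}
In the predictable phase, as $P\to\infty$, the empirical distribution of $\lambda^1,\dots,\lambda^P$ converges in probability, in the Wasserstein distance $W_1$, to the law of
\[
\frac{1+\sqrt\chi\,\xi}{1+\chi}.
\]
In the unpredictable phase, $\lambda=0$ with probability tending to one.
\end{theorem}

A blind order samples the slopes uniformly, which recovers the slope $1/(1+\chi)$ found by \citet{BMBM}. However, a fraction $\Pr(\xi<-1/\sqrt\chi)$ of the slopes is negative. This is about $7\%$ at the values $n_s=n_p=1$ used in their simulations, and it tends to one half at the transition.

The spread of the slopes can be seen in the price even when there is no meta-order. Take $t_0=0$ and $h_t=0$, and define the variance ratio
\[
V_t=\operatorname{Var}\Big(\sum_{s=0}^{t-1}A(s)\Big)\Big/\sum_{s=0}^{t-1}\av{A(s)^2},
\]
where the variance is over the signals.

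\begin{corollary}\label{cor:var}
For Gaussian producers in the predictable phase, $\Pr(H\ge1)\to1$ and
\[
\lim_{P\to\infty}\limsup_{t\to\infty}
\Big|\overline{V_t\,1_{\{H\ge1\}}}-\frac1{1+\chi}\Big|=0 .
\]
\end{corollary}

If a fixed fraction $q$ of every demand shock were permanent, the variance ratio would be $q^2$. In the MG it is $q$, because the mean square of the slopes equals their mean.

We now turn to costs. The natural scale of $\mathcal C$ is $h^2T^2/P$. Blind traders cannot make gains that grow like $T^2$, whatever the market and the cap.

\begin{proposition}\label{pr:blind}
Let $M=h^2+\max_{z\in\mathcal Z}|z|^2/P$. In every market and for every $t_0$, every blind schedule has $\mathcal C\ge-6MT$.
\end{proposition}

To describe what a trader who sees the signal can do, define
\begin{equation}\label{eq:Gamma}
\psi(z)=\E|\xi-z|,\qquad
J(z)=\int_z^\infty\frac{dx}{\psi(x)^2},\qquad
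\Gamma(\rho)=\inf_{z\in\mathbb R}\Big(\frac1{J(z)}-z\rho^2\Big).
\end{equation}

\begin{theorem}\label{th:cost}
Let $P\to\infty$, with $h$, $T$ and $t_0$ depending on $P$ in such a way that
\begin{equation}\label{eq:regime}
h/\sqrt P\to0,\qquad h^2T/P^2\to\infty,\qquad t_0=O(T).
\end{equation}
Fix $\rho\in[0,1]$, and let $\mathcal C_*$ be the infimum of $\mathcal C$ over the schedules that have $\sum_th_t=\rho hT$ for every sequence of signals. In the predictable phase,
\begin{equation}\label{eq:main}
\frac{P\,\mathcal C_*}{h^2T^2}\longrightarrow
\frac{\rho^2-\sqrt\chi\,\Gamma(\rho)}{2(1+\chi)}
\end{equation}
in probability, while $P\mathcal C/(h^2T^2)\to\rho^2/(2(1+\chi))$ uniformly over the blind schedules of this volume. In the unpredictable phase, $P\mathcal C/(h^2T^2)\to0$ in probability, uniformly over all schedules.
\end{theorem}

For $\rho<1$ the limit \eqref{eq:main} is attained as follows. Let $z_0$ solve $\psi(z_0)J(z_0)=1/\rho$, with $z_0=-\infty$ if $\rho=0$. Define an increasing threshold $z(\theta)$, $0<\theta<1$, by $J(z(\theta))=(1-\theta)J(z_0)$. At time $t$, with $\theta=(t+\frac12)/T$,
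\begin{equation}\label{eq:rule}
\text{buy $h$ if }\ \lambda^{\mu(t)}<\frac{1+\sqrt\chi\,z(\theta)}{1+\chi},
\qquad\text{and sell $h$ otherwise.}
\end{equation}
The trader departs from this rule only as far as is needed to finish on time.

At $\rho=1$ there is no freedom and $\Gamma(1)=0$. The cost per share is then half the permanent impact, as \citet{BMBM} found for long orders. At $\rho=0$, the best round trip gains asymptotically
\begin{equation}\label{eq:trip}
\frac{\Gamma(0)}2\,\frac{\sqrt\chi}{1+\chi}\,\frac{h^2T^2}{P},\qquad
\Gamma(0)=\Big(\int_{\mathbb R}\frac{dz}{\psi(z)^2}\Big)^{-1}\approx0.232 .
\end{equation}
This gain survives if the unperturbed price is put back into the cost. The added term $\sum_t\av{h_t\log p_0(t+1)}$ changes sign when all trades are reversed, whereas the leading term of $\mathcal C$ does not (see Eq.~\eqref{eq:reduced}). One of the two orientations therefore earns at least \eqref{eq:trip}.

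The factor $\sqrt\chi/(1+\chi)$ tends to zero both when speculators are absent and at the transition. It is largest at $\chi=1$, which is $n_s\approx1.71$ for $n_p=1$. The market is thus most exposed when speculators remove exactly half of the average impact.

Finally, $\Gamma$ is concave in $\rho^2$. The limit \eqref{eq:main} is therefore negative precisely when $\rho$ is below a threshold $\rho_c\in(0,1)$, and $\rho_c\to1$ as $\chi\to\infty$. For $n_s=n_p=1$, numerical evaluation of \eqref{eq:Gamma} gives $\rho_c\approx0.56$. A trader who is allowed about $1.8$ times the minimal execution time then pays no impact cost to leading order.

\section{Conclusion}\label{sec:concl}

The average impact of the MG looks like a linear law that excludes manipulation. Behind it lies a distribution of slopes with relative width $\sqrt\chi$, created by the same adaptation that lowers the mean. In the regimes we have studied, $\chi$ alone determines the fraction of signals with negative impact, the variance ratio of the price and the value of timing an order.

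The results have limits. Condition \eqref{eq:regime} implies $T\gg P$, so it does not cover the horizons $T\propto P$ simulated by \citet{BMBM}, on which transient impact matters. Theorem~\ref{th:cost} also leaves out the critical point and caps of order $\sqrt P$. We have ignored spreads and fees, and we have not counted the cost of learning $\lambda$. Gains of smaller order than $h^2T^2/P$ are not excluded, either for blind traders or in the unpredictable phase. Whether they exist is a question about the transient response that our method does not settle.

\appendix

\section{The ground state of a large market}\label{ap:static}

In Appendices~\ref{ap:static}, \ref{ap:law} and \ref{ap:cost}, the positive constants $c,C$ do not depend on $P$. ``With high probability'' (w.h.p.) means with probability tending to one over the market, and $o(\cdot)$ is meant in probability. We write $a^\mu$ for row $\mu$ of $a$, and $a_S$ for the submatrix of columns in $S$. We use the standard bound $\|a\|\le K\sqrt P$, with $K\ge1$ constant, which fails with probability at most $e^{-cP}$ for sign or Gaussian entries.

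The first lemma confirms the replica prediction for $m$. Its proof combines Gaussian comparison with the Lindeberg method, used as in \citet{KM}.

\begin{lemma}\label{lem:static}
If $k<1$, then $|A_*|/P\to q/\zeta$, and the empirical distribution of the $m_i$ converges to the law of $[\xi/\zeta]_0^1$, both in probability. If $k>1$, then w.h.p.\ $\mathcal Z$ contains the ball of radius $cP$ about the origin.
\end{lemma}

\begin{proof}
For a deterministic closed set $S\subset[0,1]^N$, let $L(S)=\min_{x\in S}|b+ax|/P$.

\emph{Gaussian entries.} Suppose first that $a$ has standard Gaussian entries. Put
\[
L'(S)=P^{-1}\min_{x\in S}\Big(\big|b+|x|\gamma\big|-\sum_i\xi_ix_i\Big)_+ ,
\]
where $\gamma$ and $(\xi_i)$ are independent standard Gaussian vectors. Gordon's min-max theorem and its convex converse \citep[Theorem II.1 and Eq.~(21)]{TOH} state that $\Pr(L<u)\le2\Pr(L'\le u)$, and that $\Pr(L>u)\le2\Pr(L'\ge u)$ if $S$ is convex. We have $L'(S)=\min_S\ell_++o(1)$, where
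\[
\ell(x)=\sqrt{n_p+|x|^2/P}-P^{-1}\sum_i\xi_ix_i .
\]
Let $x^*_i=[\xi_i/\zeta]_0^1$. By \eqref{eq:saddle} and Gaussian integration by parts, $\ell(x^*)\to(1-k)/\zeta$. The Hessian of $\ell$ is at least $c/P$ on the cube. Its gradient at $x^*$ has entries $(\hat\zeta x_i^*-\xi_i)/P$ with $\hat\zeta\to\zeta$, and $(\zeta x_i^*-\xi_i)(x_i-x_i^*)\ge0$ for $x_i\in[0,1]$. Hence, uniformly on the cube,
\[
\ell(x)\ge(1-k)/\zeta+c|x-x^*|^2/P-o(1).
\]
If $k<1$, it follows that $L([0,1]^N)\to q/\zeta$. Moreover, for Lipschitz $f$ and $\epsilon>0$, the set $S$ on which $|N^{-1}\sum_if(x_i)-\E f([\xi/\zeta]_0^1)|\ge\epsilon$ has $L(S)\ge q/\zeta+c_{f,\epsilon}$ w.h.p. If $k>1$, moving $x^*$ into $[\delta,1-\delta]^N$ changes $\ell$ by $O(\delta)$. So $L([\delta,1-\delta]^N)\to0$ for a small fixed $\delta>0$.

\emph{Sign entries.} We transfer these three statements. Replace $S$ by an $\epsilon$-net $S'\subset S$ for the sup norm, with at most $(1+1/\epsilon)^N$ points. W.h.p.\ this changes $L$ by at most $C\epsilon$. With $X_\mu=(b+ax)^\mu/\sqrt P$, let
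\[
\Phi=-\frac1{\beta P}\log\sum_{x\in S'}e^{-\beta\sum_\mu X_\mu^2},
\qquad\text{so that}\qquad |\Phi-L(S')^2|\le C_\epsilon/\beta .
\]
Let $f$ have three bounded derivatives. The third derivative of $f(\Phi)$ in $a_i^\mu$ is at most $C_{f,\beta}P^{-5/2}$ times the Gibbs average of $1+|X_\mu|^3$. Deleting the factor $e^{-\beta X_\mu^2}$ from the Gibbs weights can only increase this average, since that factor decreases in $|X_\mu|$. The remaining weights are independent of row $\mu$, and $X_\mu$ has bounded moments for each fixed $x$. By Taylor's formula, replacing one Gaussian entry by a sign therefore changes $\E f(\Phi)$ by $O(P^{-5/2})$. All $NP$ replacements change it by $O(P^{-1/2})$. Letting $P\to\infty$, then $\beta\to\infty$, then $\epsilon\to0$ transfers the three statements. This proves the lemma for $k<1$.

If $k>1$, then $n_s>2$. By \citet{LPRTV}, a sign matrix with $N\ge2P$ satisfies w.h.p.\ $\|a^Ty\|_1\ge cP|y|$ for all $y$. Equivalently, $a[-1,1]^N$ contains the ball of radius $cP$. Adding $a[-\delta,\delta]^N$ to a point of $b+a[\delta,1-\delta]^N$ of norm $o(P)$ gives the claim.
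\end{proof}

The set $F$ depends on $a$, so we need invertibility uniformly over sets of columns. The argument follows \citet{LPRT}.

\begin{lemma}\label{lem:sparse}
Fix $\kappa<1$. With probability at least $1-e^{-cP}$ for large $P$, we have $|ax|\ge c\sqrt P|x|$ for all $x$ with at most $\kappa P$ nonzero entries. The same holds simultaneously for all matrices obtained from $a$ by deleting one row.
\end{lemma}

\begin{proof}
For some $\eta>0$, the bound $|ax|\ge\sqrt P|x|/2$ holds for all $\eta P$-sparse $x$ outside an event of probability $e^{-cP}$ \citep{Baraniuk}. Unit vectors within $1/(8K)$ of such a vector then have $|ax|\ge\sqrt P/4$.

For any other unit vector $x$, removing the $\lfloor\eta P\rfloor$ largest entries leaves a vector of norm at least $1/(8K)$, with entries at most $(\eta P)^{-1/2}$. The Berry--Esseen theorem gives $\Pr(|a^\mu\cdot x|\le u)\le C(u+P^{-1/2})$. For fixed $\epsilon$ and large $P$, it follows that $\E e^{-(a^\mu\cdot x)^2/\epsilon^2}\le C\epsilon$, and so $\Pr(|ax|\le\epsilon\sqrt P)\le(eC\epsilon)^P$. The $\kappa P$-sparse vectors of this second kind have an $\epsilon/(2K)$-net of size at most $2^N(C/\epsilon)^{\kappa P}$. A union bound with small $\epsilon$ proves the first claim. A further union bound over the rows proves the second.
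\end{proof}

From here to the end of Appendix~\ref{ap:law}, assume $k<1$. For each $\mu$, let $m'$ minimize $\sum_{\nu\ne\mu}((b+am')^\nu)^2$ on the cube, chosen as a function of the rows other than $\mu$. Put $x=m'-m$ and $Y=(b+am')^\mu$. Minimality gives $|A_*+ax|^2\le|A_*|^2-(A_*^\mu)^2+Y^2$. Also, $Y$ is sub-Gaussian with variance proxy $N_p+N$. So w.h.p., for all $\mu$,
\begin{equation}\label{eq:row}
(A_*^\mu)^2+|ax|^2+2\sum_i|v_i||x_i|\le Y^2\le P\log^2P ,
\end{equation}
where we used $v_ix_i\ge0$. Next define the marginal and the strongly frozen agents by
\[
B_\delta=\{i:|v_i|\le\delta P,\ \min(m_i,1-m_i)\le\delta\},\qquad
I_\delta=\{i:|v_i|>\delta P\}.
\]
Every other agent is fickle and has $\delta<m_i<1-\delta$.

\begin{lemma}\label{lem:marg}
We have $|F|/P\to k$. For any deterministic sequence $\delta\to0$ of positive numbers, $|B_\delta|=o(P)$, and w.h.p.
\begin{equation}\label{eq:inv}
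|x|\le CP^{-1/2}\big(|ax|+\|x_{I_\delta}\|_1\big)\qquad\text{for all }x\in\mathbb R^N .
\end{equation}
\end{lemma}

\begin{proof}
First fix $\delta>0$. For $e\in[0,1]$, let $A^{i,e}$ be the point of least norm in $b+ea_i+\sum_{j\ne i}[0,1]a_j$. This point is a $1$-Lipschitz function of $b+ea_i$, so $|A^{i,e}-A_*|\le|e-m_i|\sqrt P$. Hence $i\in B_\delta$ implies $|a_i\cdot A^{i,e}|\le2\delta P$ for $e=0$ or $e=1$.

For each of these two values of $e$, condition on $b+ea_i$ and on the other columns. This fixes $A^{i,e}$. By Lemma~\ref{lem:static} and \eqref{eq:row}, w.h.p.\ it has norm at least $cP$ and entries $o(P)$. The entries of $a_i$ remain independent signs. Their means are zero if $e=0$. If $e=1$, they are $(b+a_i)^\mu/(N_p+1)$ for sums of signs, and $\tanh((b+a_i)^\mu/N_p)$ for Gaussian producers. W.h.p.\ these means are uniformly $o(1)$. The Berry--Esseen theorem now gives $\Pr(i\in B_\delta)\le C\delta+o(1)$, uniformly in $i$. Since $B_\delta$ increases with $\delta$, the claim on $|B_\delta|$ follows.

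The size of $F$ differs from $\#\{i:\delta<m_i<1-\delta\}$ by at most $|B_\delta|$. Lemma~\ref{lem:static}, with $P\to\infty$ and then $\delta\to0$, gives $|F|/P\to k$.

For \eqref{eq:inv}, let $S$ consist of the complement of $I_\delta$ and the indices of the $\lceil qP/3\rceil$ largest entries of $x_{I_\delta}$ (all of them, if there are fewer). W.h.p.\ $|S|\le(1-q/3)P$, and $|x_{S^c}|\le CP^{-1/2}\|x_{I_\delta}\|_1$. Lemma~\ref{lem:sparse} gives $c\sqrt P|x_S|\le|ax|+K\sqrt P|x_{S^c}|$, and \eqref{eq:inv} follows.
\end{proof}

\section{Distribution of the slopes}\label{ap:law}

\begin{lemma}\label{lem:entries}
$\max_{\mu,\nu}|\Pi_{\mu\nu}-q\,1_{\{\mu=\nu\}}|\to0$ in probability.
\end{lemma}

\begin{proof}
We first show that deleting row $\mu$ hardly changes $F$. In the notation of \eqref{eq:row}, the reduced market has fields $v'=v+a^T(ax-Ye_\mu)$, where $e_\mu$ is the coordinate vector. Its fickle set is $F'=\{i:v_i'=0\}$. Take $\delta=P^{-1/4}$. By \eqref{eq:row} and \eqref{eq:inv}, $|v'-v|\le CP\log P$ and $|x|\le C\log P$.

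An agent of $F\setminus F'$ outside $B_\delta$ has $|x_i|>\delta$, because $m_i'\in\{0,1\}$. An agent of $F'\setminus F$ outside $B_\delta$ has $|v_i'-v_i|>\delta P$. Therefore, uniformly in $\mu$,
\[
|F\triangle F'|\le|B_\delta|+C\sqrt P\log^2P=o(P).
\]

For a set $S$ of agents, let $r_\nu$ be row $\nu$ of $a_S$, and let $G=\sum_{\nu\ne\mu}r_\nu r_\nu^T$. Condition on the rows other than $\mu$, which determine $F'$ and $G$. If $G\succeq cP$, then $\|G^{-1}\|$, $\tr G^{-2}$ and $|G^{-1}r_\nu|^2$ are at most $C/P$. For $0<\epsilon<1$, the Hanson--Wright inequality \citep{RV} and Hoeffding's inequality then give
\[
|r_\mu^TG^{-1}r_\mu-\tr G^{-1}|\le\epsilon,\qquad
\max_{\nu\ne\mu}|r_\mu^TG^{-1}r_\nu|\le\epsilon ,
\]
except with probability $2Pe^{-c\epsilon^2P}$. For small $\eta=\eta(\epsilon)>0$, there are at most $e^{c\epsilon^2P/2}$ sets with $|S\triangle F'|\le\eta P$. We take a union bound over these sets and over $\mu$. By Lemma~\ref{lem:sparse}, the two inequalities then hold w.h.p.\ for $S=F$ and all $\mu$.

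For $S=F$, the Sherman--Morrison formula gives
\[
\Pi_{\mu\mu}=\frac1{1+r_\mu^TG^{-1}r_\mu},\qquad
\Pi_{\mu\nu}=-\Pi_{\mu\mu}\,r_\mu^TG^{-1}r_\nu\quad(\nu\ne\mu),
\]
and $0\le\tr G^{-1}-\tr(a_F^Ta_F)^{-1}\le\|G^{-1}\|$. So the off-diagonal entries are uniformly $o(1)$, and the diagonal entries agree up to $o(1)$. Their sum is $P-|F|=qP+o(P)$.
\end{proof}

We now use a gauge symmetry. Multiply row $\mu$ of $(a,b)$ by an independent fair sign $s_\mu$. This preserves the law of the market and leaves $m$, $v$, $F$ and $B_\delta$ unchanged. It replaces $\lambda^\mu$ by $s_\mu(\Pi s)^\mu$.

\begin{proof}[Proof of Theorem~\ref{th:law}]
For $k>1$, Lemma~\ref{lem:static} shows that w.h.p.\ $A_*=0$ and the strategies span $\mathbb R^P$. Hence $\Pi=0$.

For $k<1$, take two distinct signals, say $1$ and $2$. By Lemma~\ref{lem:entries}, their transformed slopes are
\[
q+s_\mu\sum_{\nu>2}\Pi_{\mu\nu}s_\nu+o(1),\qquad\mu=1,2 .
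\]
Since $\Pi^2=\Pi$, the two sums have conditional variances $q(1-q)+o(1)$ and conditional covariance $\Pi_{12}(1-\Pi_{11}-\Pi_{22})=o(1)$. Their coefficients are uniformly $o(1)$. By the central limit theorem, $(\lambda^1,\lambda^2)$ converges in law to a pair of independent Gaussians of mean $q$ and variance $q(1-q)=\chi/(1+\chi)^2$. The slopes are exchangeable, so their empirical distribution converges weakly in probability. The bound $|\lambda|^2\le P$ upgrades this to convergence in $W_1$.
\end{proof}

We record one more consequence of the symmetry. Write $\one-\lambda=a\alpha$ with $\alpha$ supported on $F$. Let $\sigma=a^T\lambda/P$, which vanishes on $F$.

\begin{lemma}\label{lem:split}
Let $\delta\to0$ as in Lemma~\ref{lem:marg}. Let $\alpha'$ and $\sigma'$ be obtained from $\alpha$ and $\sigma$ by setting to zero the entries in $B_\delta$ and those of modulus above $1/(\delta\sqrt P)$. Then $|\alpha-\alpha'|=o(1)$ and $|\sigma-\sigma'|=o(1)$.
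\end{lemma}

\begin{proof}
After the gauge transformation, $\alpha_F=(a_F^Ta_F)^{-1}a_F^Ts$ and $\sigma=a^T\Pi s/P$. By Lemma~\ref{lem:sparse}, w.h.p.\ each entry is a linear form in $s$ with second moment at most $C/P$, and hence with fourth moment at most $C/P^2$. Averaged over $s$, the squared norm of the deleted part is at most $C|B_\delta|/P+C\delta^2$.
\end{proof}

\section{Permanent impact}\label{ap:perm}

In this appendix the market is fixed, and constants may depend on it.

We first check that regularity is generic. The face of $\mathcal Z$ on which $z\mapsto A_*\cdot z$ is minimal is a translate of $a_F[0,1]^F$. Its relative interior is the image of the open cube. If the market is not regular, $A_*$ lies in a proper face of it. Such a face has the form $b+\sum_{i\in S}a_i+a_{S'}[0,1]^{S'}$, where $S'\subset F$ and some $a_j$ with $j\in F$ lies outside the span of $a_{S'}$. Let $\Pi'$ project onto the orthogonal complement of that span. Then $A_*=\Pi'(b+\sum_{i\in S}a_i)$. The equation $v_j=0$ becomes $(\Pi'a_j)\cdot(b+\sum_{i\in S}a_i)=0$, which places $b$ in one of finitely many hyperplanes.

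The scores stay in the range of $a^T$ \citep[cf.][]{MC}, so the game can be described by the cumulative demand on each signal,
\[
y(t)=\sum_{-t_0\le s<t}A(s)\,e_{\mu(s)} .
\]
Indeed $U=-a^Ty$, and $P\Delta=\one\cdot(y_h-y_0)$. The activity rule implies that $g(t)$ minimizes $z\mapsto y(t)\cdot z$ over $\mathcal Z$. Define
\begin{equation}\label{eq:D}
D_1=y\cdot(A_*-g)=\sum_i|U_i||\phi_i-m_i|,\qquad
D_2=A_*\cdot(g-A_*)=\sum_i|v_i||\phi_i-m_i| .
\end{equation}
Let $\av{\cdot}_t$ denote the average conditional on the signals before time $t$. With $M$ as in Proposition~\ref{pr:blind}, we have $\av{A(t)^2}_t\le2M$. For any vector $\nu$ determined by those signals, expanding the square gives
\begin{equation}\label{eq:step}
\big\langle|y(t+1)-\nu-A_*/P|^2\big\rangle_t
\le|y-\nu|^2-\frac2P\big(D_1+\nu\cdot(g-A_*)\big)+\frac{2h}{\sqrt P}|y-\nu|+6M .
\end{equation}
The right side is evaluated at time $t$. When no order is running we may put $h=0$, also in $M$. We shall often take $\nu=(t+t_0)A_*/P$, and we write
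\[
w(t)=y(t)-(t+t_0)A_*/P .
\]
The proofs below split the price into a permanent part $\lambda\cdot y$ and a bounded part $(\one-\lambda)\cdot y$, in the spirit of \citet{BN}.

\begin{proof}[Proof of Theorem~\ref{th:perm}]
\emph{The bounded part.} Let $\mathcal N$ be the cone of vectors $\nu$ with $\nu\cdot(z-A_*)\ge0$ for all $z\in\mathcal Z$. It contains $A_*$. Let $d(t)$ be the distance from $y(t)$ to $\mathcal N$. For some $r>0$, the polytope $A_*-\mathcal Z$ contains all vectors of norm at most $r$ in the cone that it generates. That cone is the polar of $\mathcal N$, so
\[
D_1=\max_{z\in\mathcal Z}y\cdot(A_*-z)\ge rd .
\]
Apply \eqref{eq:step} with $\nu$ the projection of $y(t)$ on $\mathcal N$. When no order is running, this gives $\av{d(t+1)^2}_t\le d^2-2rd/P+6M$. Thus $d$ has bounded increments, and drift at most $-r/(2P)$ whenever $d\ge6MP/r$. For such a process, \citet[Theorem 2.3]{Hajek} gives
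\[
\av{e^{\eta d(t+n)}}_t\le\vartheta^ne^{\eta d(t)}+C ,
\]
where $\eta>0$, $\vartheta<1$ and $C$ depend only on these bounds. Hence $\limsup_t\av{d(t)^2}\le C$ in both copies, with $C$ independent of $t_0$ and of the order. In a regular market, $A_*\pm\epsilon a_i\in\mathcal Z$ for $i\in F$ and small $\epsilon$. So $\mathcal N$ is orthogonal to the fickle strategies, and $|(\one-\lambda)\cdot y|\le\sqrt P\,d$.

\emph{The permanent part.} At a step without an order, the increment of $|w|^2$ has conditional mean at most $6M$, by \eqref{eq:step}, and modulus at most $C(1+|w|)$. So $\av{|w|^4}$ grows by at most $C(1+\av{|w|^2})$. Each of the $T$ other steps changes $|w|$ by a bounded amount. It follows that $\av{|w(t)|^4}\le C_{h,T}(t+t_0)^2$.

Now $U_i=-a_i\cdot w-(t+t_0)v_i/P$. A frozen agent can therefore have $\phi_i\ne m_i$ only if $|w|\ge c(t+t_0)$. This has probability at most $C_{h,T}(t+t_0)^{-2}$. Outside that event, $\lambda\cdot g=\lambda\cdot A_*$. For $t\ge T$ we conclude that
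\[
\av{\lambda\cdot(y_h(t)-y_0(t))}-\sum_{s=0}^{T-1}\av{\lambda^{\mu(s)}h_s}
=\frac1P\sum_{s=0}^{t-1}\av{\lambda\cdot(g_h(s)-g_0(s))}=O(1/t_0),
\]
uniformly in $t$. Adding the two parts proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Lemma~\ref{lem:static} gives $\Pr(H\ge1)\to1$. Fix a regular market with $H\ge1$. Since $\lambda\cdot A_*=\one\cdot A_*$,
\[
\one\cdot w(t)=(\one-\lambda)\cdot y(t)+\frac1P\sum_{s<t}\lambda\cdot(g(s)-A_*)
+\sum_{s<t}\Big(\lambda^{\mu(s)}A(s)-\frac{\lambda\cdot g(s)}P\Big).
\]
By the previous proof, the first two terms have $L^2$ norm $O(\log t)$. The third is a martingale. The denominator of $V_t$ is $\sum_{s<t}\av{|g(s)|^2}/P\ge tH$. So, as $t\to\infty$,
\[
V_t=\sum_\mu\omega_\mu(t)(\lambda^\mu)^2-\epsilon_t+o(1),\qquad
0\le\epsilon_t\le\frac{(\one\cdot A_*)^2}{P^2H},
\]
where the probability weights $\omega_\mu(t)$ are proportional to $\sum_{s<t}\av{g^\mu(s)^2}$. By \eqref{eq:step}, $V_t\le6MP$, which is integrable over markets. The $o(1)$ term therefore also vanishes on average.

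The gauge transformation leaves the scores, $H$ and the weights unchanged. Averaging over it turns $(\lambda^\mu)^2$ into $\Pi_{\mu\mu}$, and the bound on $\epsilon_t$ into $1/P$. Lemma~\ref{lem:entries} concludes the proof.
\end{proof}

\section{Optimal execution cost}\label{ap:cost}

\begin{proof}[Proof of Proposition~\ref{pr:blind}]
Let $x=y_h-y_0$, so that $x(0)=0$. In each copy $g$ minimizes $y\cdot z$ over $\mathcal Z$, and so $x\cdot(g_h-g_0)\le0$. Also $\av{(A_h-A_0)^2}_t\le6M$. For a blind schedule it follows that
\[
\av{|x(t+1)|^2}_t\le|x(t)|^2+2h_t\Delta(t)+6M .
\]
Summing gives $\sum_t\av{h_t\Delta(t)}\ge-3MT$. Finally, every schedule satisfies
\begin{equation}\label{eq:shift}
\Big|\mathcal C-\sum_t\av{h_t\Delta(t)}\Big|\le hT\sqrt{6M}/P\le3MT ,
\end{equation}
which proves the claim.
\end{proof}

Now assume \eqref{eq:regime}, and put
\[
\varepsilon=h/\sqrt P,\qquad\Lambda=\varepsilon T,\qquad\delta=\varepsilon^{1/4}.
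\]
The scale of the cost is $\Lambda^2$, and $hT=\sqrt P\Lambda$. W.h.p.\ $M\le CP$, so $M(T+t_0)=o(\Lambda^2)$.

During a long order, agents may freeze and unfreeze, and Theorem~\ref{th:perm} does not apply. The next lemma shows that the slopes of the unperturbed market still determine the price, whatever the trader does.

\begin{lemma}\label{lem:track}
If $k\ne1$, then, uniformly over all schedules,
\[
\frac1T\sum_{t=0}^{T-1}
\Big\langle\Big|\one\cdot w(t)-\sum_{s=0}^{t-1}\lambda^{\mu(s)}h_s\Big|\Big\rangle=o(hT).
\]
\end{lemma}

\begin{proof}
\emph{Energy bounds.} Let $W_t^2=\max_{0\le s\le t}\av{|w(s)|^2}$. Sum \eqref{eq:step} from time $-t_0$, with $\nu=(t+t_0)A_*/P$. For $0\le t\le T$ this gives $W_t^2\le2\varepsilon tW_t+6M(T+t_0)$. Solving for $W_t$, and then keeping the dissipation terms, we get w.h.p.
\begin{equation}\label{eq:energy}
W_t\le2\varepsilon t+o(\Lambda),\qquad
\sum_{t=0}^{T-1}\av{D_1(t)}\le3P\Lambda^2,\qquad
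\sum_{t=0}^{T-1}t\av{D_2(t)}\le3P^2\Lambda^2 .
\end{equation}
If $k>1$, Lemma~\ref{lem:static} gives $\lambda=0$, $w=y$ and $D_1\ge cP|y|$. The time average of $\av{|\one\cdot w|}$ is then at most $C\sqrt P\Lambda^2/T=C\varepsilon hT$, as required. From now on let $k<1$.

\emph{The fickle agents.} We have $(\one-\lambda)\cdot w=-\alpha'\cdot U+(\alpha-\alpha')\cdot a^Tw$. On the support of $\alpha'$ we have $|\phi_i-m_i|\ge\delta$. Hence, by \eqref{eq:D} and Lemma~\ref{lem:split},
\[
|(\one-\lambda)\cdot w|\le\frac{D_1}{\delta^2\sqrt P}+o(\sqrt P)\,|w| .
\]
By \eqref{eq:energy}, the average of this over time and signals is at most $(3\varepsilon/\delta^2+o(1))hT=o(hT)$.

\emph{The frozen agents.} With all sums over $0\le s<t$, write
\begin{equation}\label{eq:dec}
w(t)=w(0)+\sum_sh_se_{\mu(s)}+\mathcal M(t)+ax(t),\qquad
x(t)=\frac1P\sum_s(\phi(s)-m).
\end{equation}
Here $\mathcal M(t)=\sum_s\big(g^{\mu(s)}(s)e_{\mu(s)}-g(s)/P\big)$ is a martingale with $\av{|\mathcal M(t)|^2}\le MT$. Both $w(0)$ and $\mathcal M(t)$ have $L^2$ norm $o(\Lambda)$, and $|\lambda|\le\sqrt P$. It therefore remains to prove that $\av{|\lambda\cdot ax(t)|}=o(hT)$, uniformly in $t\le T$.

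Counting the visits to each signal gives $\av{|\sum_sh_se_{\mu(s)}|^2}\le h^2(t^2/P+t)$. So \eqref{eq:energy} and \eqref{eq:dec} yield
\[
\av{|ax(t)|}\le3\varepsilon t+o(\Lambda).
\]
This settles the times $t\le t_1=\lceil\delta T\rceil$. For $t>t_1$, let $\tilde x=x(t)-x(t_1)$. Then $\av{|a\tilde x|}\le C\Lambda$. By \eqref{eq:D} and \eqref{eq:energy},
\[
\av{\|\tilde x_{I_\delta}\|_1}\le\frac1{\delta P^2}\sum_{s=t_1}^{T-1}\av{D_2(s)}
\le\frac{3\varepsilon\Lambda}{\delta^2}.
\]
The vector $\sigma'$ is supported on $I_\delta$. By Lemma~\ref{lem:split} and \eqref{eq:inv},
\[
|\lambda\cdot a\tilde x|=P|\sigma\cdot\tilde x|
\le\frac{\sqrt P}\delta\|\tilde x_{I_\delta}\|_1
+o(\sqrt P)\big(|a\tilde x|+\|\tilde x_{I_\delta}\|_1\big).
\]
The mean of the right side is at most $(3\varepsilon/\delta^3+o(1))hT=o(hT)$. None of these bounds depends on the schedule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
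Apply Lemma~\ref{lem:track} to both copies, and use $P\Delta=\one\cdot(w_h-w_0)$. The first bound in \eqref{eq:shift} is $O(\Lambda)$. So, uniformly over schedules,
\begin{equation}\label{eq:reduced}
\mathcal C=\frac1P\sum_{0\le s<t<T}\av{\lambda^{\mu(s)}h_sh_t}+o(\Lambda^2).
\end{equation}
This proves the claim for $k>1$, where $\lambda=0$.

For $k<1$, put $\xi^\mu=(\lambda^\mu-q)/\sqrt{q(1-q)}$ and $u_s=h_s/h$. The remaining volume $R_s=\rho T-\sum_{t<s}u_t$ is known before $\mu(s)$ is drawn, and $|R_s|\le T-s$. Since $\sum_{t>s}u_t=R_s-u_s$ and $\sum_sR_su_s=\rho^2T^2/2+O(T)$, we obtain
\[
\frac{\mathcal C}{\Lambda^2}=\frac{q\rho^2}2+\sqrt{q(1-q)}\;\mathcal G+o(1),\qquad
\mathcal G=\frac1{T^2}\sum_{s=0}^{T-1}\av{R_s\,\xi^{\mu(s)}u_s}.
\]
By Theorem~\ref{th:law}, the empirical law of the $\xi^\mu$ tends to that of $\xi$ in $W_1$. In particular their mean is $o(1)$, so $\mathcal G=o(1)$ for blind schedules. It remains to show that $\inf\mathcal G\to-\Gamma(\rho)/2$.

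We shall use $|\psi'|<1$, $\psi(z)\ge|z|$, and $\psi(z)-|z|\to0$ as $|z|\to\infty$. These give
\[
J(z)>\int_z^\infty\frac{\psi'}{\psi^2}=\frac1{\psi(z)},\qquad
J(z)\le\frac1z\quad(z>0).
\]
Hence $\Gamma(1)=0$. For $\rho=1$ the only schedule is blind, so we may assume $\rho<1$.

\emph{Lower bound.} Fix $z_1>0$ and define
\[
\mathcal V(R,\tau)=\frac12\max_{|z|\le z_1}\Big(zR^2-\frac{\tau^2}{J(z)}\Big).
\]
Let $\tau=T-s$, and let $z$ be a maximizer at $(R_s,\tau)$. The derivative in $z$ of the bracket is $R_s^2-\tau^2/(\psi J)^2$. If $z<z_1$ it is nonpositive, so $|R_s|\psi(z)\le\tau/J(z)$. If $z=z_1$, we use $|R_s|\le\tau$ and $1/J(z_1)\ge z_1$. In both cases,
\[
|R_s|\psi(z)-\tau/J(z)\le T(\psi(z_1)-z_1).
\]
Using the same $z$ at the next step gives
\[
\mathcal V(R_{s+1},\tau-1)-\mathcal V(R_s,\tau)\ge-zR_su_s+\tau/J(z)-C_{z_1}.
\]
Since $z$ does not depend on $\mu(s)$,
\[
\av{R_s(\xi^{\mu(s)}-z)u_s}_s\ge-\frac{|R_s|}P\sum_\mu|\xi^\mu-z|
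\ge-|R_s|\psi(z)-o(T).
\]
Combine the last three inequalities and sum over $s$. As $\mathcal V(0,0)=0$,
\[
\mathcal G\ge\frac12\max_{|z|\le z_1}\Big(z\rho^2-\frac1{J(z)}\Big)-(\psi(z_1)-z_1)-o(1).
\]
Letting $z_1\to\infty$ after $P\to\infty$ gives $\inf\mathcal G\ge-\Gamma(\rho)/2-o(1)$.

\emph{Upper bound.} Since $\psi'$ is increasing, $(\psi J)'=\psi'J-1/\psi<0$. So $\psi J$ decreases from $\infty$ to $1$, and $z_0$ in rule \eqref{eq:rule} is well defined. Put $J_0=J(z_0)$ and $r(\theta)=1/(J_0\psi(z(\theta)))$. Differentiating the definition of $z(\theta)$ gives
\[
\dot z=J_0\psi(z)^2,\qquad\dot r=-\psi'(z),\qquad r(0)=\rho,\qquad r(1)=0 .
\]
Under \eqref{eq:rule} the $u_s$ are independent. With $z=z((s+\frac12)/T)$, Theorem~\ref{th:law} gives, uniformly in $s$,
\[
\av{u_s}=\psi'(z)+o(1),\qquad
\av{\xi^{\mu(s)}u_s}=z\psi'(z)-\psi(z)+o(1).
\]
By Kolmogorov's maximal inequality, $\max_s|R_s/T-r(s/T)|\to0$ in probability.

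To make the schedule admissible, replace $R_{s+1}$ at each step by the nearest point of $[-(T-s-1),\,T-s-1]$. This keeps $|u_s|\le1$ and forces $R_T=0$. We have $0\le r(\theta)<1-\theta$ on $[0,1)$, because $\psi J>1$ and $\rho<1$. So, with probability tending to one, only the last $o(T)$ steps are altered. The $\xi^\mu$ have bounded mean square, so this changes $\mathcal G$ by $o(1)$.

Finally, $zr^2\to0$ wherever $|z|\to\infty$. Integrating by parts, we find
\[
\mathcal G\to\int_0^1r\,(z\psi'-\psi)\,d\theta
=-\int_0^1zr\dot r\,d\theta-\frac1{J_0}
=\frac{z_0\rho^2}2+\frac12\int_0^1r^2\dot z\,d\theta-\frac1{J_0}
=\frac12\Big(z_0\rho^2-\frac1{J_0}\Big),
\]
where $z_0\rho^2$ is read as zero if $\rho=0$. By \eqref{eq:Gamma}, this limit is at most $-\Gamma(\rho)/2$. This proves \eqref{eq:main}, and shows that rule \eqref{eq:rule} attains it.
\end{proof}

\end{document}
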